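# Identification and Learning of Deep Boltzmann Machines from Visible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent samples of the visible units do not determine the hidden part of a Boltzmann machine. We show that the trajectory of the visible units under Glauber dynamics does, at any depth and on any connected graph. The only condition is that no two hidden units in a layer have the same couplings, up to sign, to the preceding layer. In particular, one spin determines almost every connected Boltzmann machine. The theory has two components: (i) a map exists from the law of the visible trajectory to the hidden network; (ii) this map can be evaluated efficiently from one trajectory. For fixed degree, depth and nondegeneracy constants, observing $n$ visible units for time $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)\log n$ recovers the hidden graph exactly and its parameters to accuracy $\varepsilon$. This is optimal up to the polylogarithmic factor, and the computation is nearly quadratic in $n$. No mixing, stationarity or ferromagnetism is assumed. Under a further generic condition, the results extend to asymmetric networks of which only the visible flips are seen.

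## 1. Introduction

Boltzmann machines with several hidden layers are a basic example of a deep generative model [1, 21]. This paper gives conditions under which their hidden layers can provably be learned. Consider a finite set $V$ of units, with state $x\in\{\pm1\}^V$ and local fields

$$m_a(x)=h_a+\sum_{b\ne a}J_{ab}x_b,\qquad a\in V. \tag{1.1}$$

Each unit has an independent Poisson clock of rate one. When the clock of $a$ rings, $x_a$ is reset to $+1$ with probability $(1+\tanh m_a(x))/2$, and to $-1$ otherwise. We write $X(t)$ for the resulting process. For symmetric $J$, it is the Glauber dynamics of the Boltzmann machine $(J,h)$.

Only a set $O\subset V$ of $n$ units is visible. The number of hidden units, the graph and the parameters are all unknown. We ask two questions: (i) does the law of the visible trajectory determine the network; (ii) can the network be computed efficiently from one short trajectory? The main difficulty comes from hidden units that interact with one another and may have no visible neighbor.

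### 1.1. Context and Literature Review

Most of the theory for graphical models with hidden variables concerns independent samples. There the general problem is computationally hard [5]. Anandkumar and Valluvan [3] learn locally tree-like models with correlation decay. Bresler, Koehler and Moitra [7] learn the visible marginal of ferromagnetic models. They also show that, without ferromagnetism, one hidden layer already makes this task as hard as sparse parity with noise. They observe that the hidden parameters are not identifiable, and they ask which deeper models admit provable algorithms.

Learning from a Glauber trajectory was introduced by Bresler, Gamarnik and Shah [6], and developed for fully observed systems in [13, 14, 15, 22]. Gaitonde, Moitra and Mossel [13] also allow unobserved variables, and recover the subgraph induced on the observed ones. Their result does not recover the hidden units or any edge that touches one.

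Recovering the hidden part from dynamics has been studied in statistical physics since the work of Dunn and Roudi [10], mainly for asymmetric networks with synchronous updates; see also [4, 25]. These methods use mean-field approximations of the likelihood and come without recovery guarantees. We know of no published theorem that recovers interacting hidden spins on a general graph from the visible trajectory, even with unlimited data. Table 1 summarizes the comparison.

| | Data | Recovered | Main restriction beyond bounded degree and weights |
|---|---|---|---|
| [3] | independent samples | latent graph | locally tree-like, correlation decay |
| [7] | independent samples | visible marginal | ferromagnetic, bounded Markov blankets |
| [13] | trajectory | edges between visible units | none |
| This paper | trajectory | hidden units, edges and parameters | separated units, any fixed depth |

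*Table 1. Guarantees in the presence of hidden units.*

### 1.2. Contributions and Outline

**(C1)** We prove that a Boltzmann machine without clones, as defined in Section 2.2, is determined by the dynamics of any set of units that meets each connected component (Theorem 3.1). One unit per component suffices. Uniqueness holds among Boltzmann machines of every size.

**(C2)** We give an algorithm that recovers the machine to any fixed depth from one trajectory (Theorem 4.4). Its guarantee holds for every initial state and does not depend on the total number of hidden units.

**(C3)** We extend both results to asymmetric couplings and to data consisting of the visible flips alone (Theorems 5.2 and 5.3).

**(C4)** We show that the observation time in (C2) is optimal in $n$ and nearly optimal in $\varepsilon$, and that it must grow at least exponentially with depth (Proposition 6.1).

The constants in our upper bounds grow very rapidly with degree and depth, and we make no claim that the algorithm is practical.

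Section 2 develops the identities that express hidden units through visible ones. Section 3 proves that the reconstruction map exists, and Section 4 approximates it from data. Section 5 contains the extensions and Section 6 the lower bounds. Section 7 lists open questions.

### 1.3. Key Pre-Existing Methodologies

Recovering a hidden state by differentiating an output along the dynamics is the observability method of Hermann and Krener [16]. In our setting, the commutator with the Markov generator takes the place of the Lie derivative. Writing the statistics of a hidden Markov process as products of operators is standard [18]. Spectral algorithms built on that representation [17] scale with the number of states, which here is $2^{|V|}$.

Our statistics are computed in short time windows, following [6, 13, 14]. In particular, [14] measures a product of flip rates through a double flip and notes the resulting sign ambiguity in the local field. We meet the same ambiguity at every hidden unit. Working inward from an accessible boundary also appears in quantum Hamiltonian identification [8, 9, 19], where the experimenter can prepare or control the probe. Our data are passive.

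We estimate derivatives by polynomial interpolation, as in [23], and locate atoms from moments by a variant of Prony's method [20]. Our separation condition is an analogue of the no-clones conditions used for deterministic neural networks [2, 12, 24, 26].

The new ingredient is an induction. From the spins and local fields of one layer, we construct operators that act as the spins and local fields of the next. That layer can then be treated as though it were visible.

### 1.4. Notation

We write $x^a$ for $x$ with spin $a$ flipped, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the constant function. We set $J_{aa}=0$.

Operators act on real functions on $\{\pm1\}^V$, and $\|\cdot\|$ is the operator norm induced by the supremum norm. A function such as $x_a$ or $m_a$ is identified with the operator that multiplies by it. We put $[A,A']=AA'-A'A$. An operator is *local on* $S\subset V$ if it is the tensor product of an operator on the spins in $S$ with the identity on the others. Operators local on disjoint sets commute.

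### 1.5. Dynamical System Setup

Call $b$ an *input* of $a$ if $J_{ab}\neq0$. Define *layers* by $V_0=O$ and

$$U_\ell=V_0\cup\dots\cup V_\ell,\qquad V_{\ell+1}=\{a\notin U_\ell:\ a\text{ is an input of some }i\in V_\ell\}.$$

Let $U_\infty=\bigcup_\ell U_\ell$. For symmetric $J$, the layer $V_\ell$ consists of the units at graph distance $\ell$ from $O$. Edges within a layer are allowed. The units in $U_\infty$ evolve autonomously, so nothing outside $U_\infty$ can be learned.

The *flip record* is the path $(X_O(t))_{0\le t\le T}$. The *update record* also contains the ring times of the visible units. These are the observation models of [14] and of [6, 13], respectively, restricted to $O$. A ring that leaves the spin unchanged is called *idle*.

Two operations leave both records unchanged. One is relabeling the hidden units. The other is a *gauge change*

$$x_a\mapsto\sigma_ax_a,\qquad J_{ab}\mapsto\sigma_a\sigma_bJ_{ab},\qquad h_a\mapsto\sigma_ah_a,$$

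where $\sigma\in\{\pm1\}^V$ equals $1$ on $O$. Networks related by these operations are *equivalent*.

The quantitative results use the standard bounds below.

**Assumption 1.1 (Regularity).** Each row and column of $J$ has at most $d$ nonzero entries, and each such entry has modulus at least $\alpha\in(0,1]$. Also $|h_a|+\sum_b|J_{ab}|\le\lambda$ for all $a$.

**Definition 1.2.** An *$\varepsilon$-reconstruction to depth $L$* is a network $(\hat J,\hat h)$ that, after a relabeling and a gauge change, is indexed by $U_L$ and has these properties:

- For $a,b\in U_L$, we have $|\hat J_{ab}-J_{ab}|\le\varepsilon$, and $\hat J_{ab}=0$ exactly when $J_{ab}=0$.
- For every $a\in U_L$ whose inputs all lie in $U_L$, we have $|\hat h_a-h_a|\le\varepsilon$.

If $U_L=V$, this recovers the entire network. Our two problems are the following.

**(P1)** *Identification:* determine the network on $U_\infty$, up to equivalence, from the law of the record.

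**(P2)** *Learning:* compute an $\varepsilon$-reconstruction to depth $L$ from one record.

## 2. Observability

We first describe the operators that can be measured from the record. We then state the separation condition and the identities that pass from one layer to the next.

### 2.1. Observability Setup

Unit $a$ flips at rate $c_a(x)=(1-x_a\tanh m_a(x))/2$. Define

$$(K_af)(x)=c_a(x)f(x^a),\qquad K_a^\pm=1_{\{x_a=\pm1\}}K_a,\qquad Q=\sum_{a\in V}(K_a-c_a).$$

Then $Q$ is the generator of $X$. For $i\in O$, let $Q_i=Q-(1-c_i)$. This is the generator of $X$ killed at the first idle ring of $i$.

A *word* is a product $W=A_1\cdots A_q$ of the letters $Q$, $Q_i$ and $x_i$, with $i\in O$. Given $t\in[0,1]^q$ and a starting time $s$, define a statistic $Y_{W,s}(t)$ as follows. Place a pointer at time $s$, read the letters from left to right, and multiply the factors they contribute.

- If $A_l=x_i$, it contributes $t_l$ times the value of $X_i$ at the pointer.
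- If $A_l=Q$, it advances the pointer by $t_l$ and contributes $1$.
- If $A_l=Q_i$, it advances the pointer by $t_l$ and contributes the indicator that $i$ had no idle ring during this advance.

The statistic is a function of the update record, and $|Y_{W,s}(t)|\le1$. Put $G_l(t)=tx_i$ in the first case and $G_l(t)=e^{tA_l}$ in the other two. The Markov property gives

$$F_{W,x}(t):=\mathbb E[Y_{W,s}(t)\mid X(s)=x]=\big(G_1(t_1)\cdots G_q(t_q)\mathbf 1\big)(x),$$

and therefore

$$\partial_{t_1}\cdots\partial_{t_q}F_{W,x}(0)=(W\mathbf 1)(x). \tag{2.1}$$

An *expression* is a formula built from the identity and the symbols $x_i,c_i$ for $i\in O$, using sums, products, real scalars and the operation $A\mapsto[A,Q]$. Since $c_i=1+Q_i-Q$, every expression expands into a linear combination of words. The expansion does not depend on the network.

Given a probability measure $\pi$ on $\{\pm1\}^V$, the *moment* of an operator $A$ is

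$$\langle A\rangle=\pi(A\mathbf 1).$$

By (2.1), the moments of expressions are determined by the visible process started from $\pi$.

### 2.2. Separation Condition

The *signature* of $a\in V_{\ell+1}$ is the nonzero vector $w_a=(J_{ia})_{i\in V_\ell}$. Distinct units $a,b$ of the same hidden layer are *clones* if $w_a=\pm w_b$.

**Assumption 2.1 (Separation).** There is $\gamma\in(0,1]$ such that $|w_a-w_b|\ge\gamma$ and $|w_a+w_b|\ge\gamma$ for all distinct $a,b\in V_\ell$ and all $1\le\ell\le L$.

Signatures enter as joint eigenvalues of the commuting maps

$$D_iA=\tfrac12[m_i,A].$$

We also write

$$s_a=\frac1{4\cosh^2m_a},\qquad u_a=\frac1{2s_a}-1=\cosh 2m_a .$$

**Proposition 2.2 (Observability identities).** The following hold in every network.

(a) For all units $a,b$,

$$\tanh m_a=x_a(1-2c_a),\qquad K_b=\tfrac12x_b[x_b,Q],\qquad x_bD_aK_b=J_{ab}K_b. \tag{2.2}$$

(b) For $i\in V_\ell$, put $B_i=D_i^2Q-\sum_{b\in U_\ell}J_{ib}^2K_b$. For every polynomial $p$ on $\mathbb R^{V_\ell}$, with $D=(D_j)_{j\in V_\ell}$,

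$$p(D)B_i=\sum_{a\in V_{\ell+1}}J_{ia}^2\big(p(w_a)K_a^++p(-w_a)K_a^-\big). \tag{2.3}$$

Consequently $\langle p(D)B_i\rangle=\int p\,d\nu_i$, where

$$\nu_i=\sum_{a\in V_{\ell+1}}J_{ia}^2\big(\langle K_a^+\rangle\delta_{w_a}+\langle K_a^-\rangle\delta_{-w_a}\big). \tag{2.4}$$

(c) For every unit $a$,

$$(K_a^+)^2=0,\qquad (K_a^++K_a^-)^2=K_a^2=s_a,\qquad x_a=s_a^{-1}[K_a^+,K_a^-]. \tag{2.5}$$

(d) If $J_{ai}\neq0$, then

$$m_a=J_{ai}x_i+\tfrac12\operatorname{arsinh}\left(\frac{x_i\,(u_a-s_i^{-1}K_iu_aK_i)}{2\sinh 2J_{ai}}\right). \tag{2.6}$$

The argument of $\operatorname{arsinh}$ is the function $\sinh\big(2(m_a-J_{ai}x_i)\big)$.

*Proof.* For any function $g$, we have $[g,K_b]=(g(x)-g(x^b))K_b$, and $g$ commutes with every other function. Taking $g=x_b$ and $g=m_j$ gives

$$[x_b,Q]=2x_bK_b,\qquad D_jK_b^\pm=\pm J_{jb}K_b^\pm,\qquad D_jQ=\sum_bJ_{jb}x_bK_b.$$

Together with the definition of $c_a$, these prove (a). They also give $D_i^2Q=\sum_bJ_{ib}^2K_b$. Every input of $i\in V_\ell$ lies in $U_{\ell+1}$, so $B_i=\sum_{a\in V_{\ell+1}}J_{ia}^2K_a$. This proves (b).

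Since $m_a$ does not depend on $x_a$, we have $c_a(x)c_a(x^a)=s_a(x)$. Hence $K_a^\pm K_a^\mp=1_{\{x_a=\pm1\}}s_a$, while $K_a^\pm K_a^\pm=0$. This proves (c).

In the same way, $s_i^{-1}K_iu_aK_i$ is multiplication by $u_a(x^i)$. Write $m_a=\tilde m+J_{ai}x_i$, where $\tilde m$ does not depend on $x_i$. Then

$$u_a(x)-u_a(x^i)=2x_i\sinh(2\tilde m)\sinh(2J_{ai}),$$

which proves (d). ∎

The measure $\nu_i$ is positive. The contributions of different hidden units therefore cannot cancel, whatever the signs of the couplings.

### 2.3. Observability of a Three-Spin Chain

Consider the symmetric chain $0-1-2$ with $O=\{0\}$. Independent samples of $x_0$ reveal one number, whereas the machine has five parameters.

The update record gives access to $c_0$, and hence to $m_0$. Then $D_0Q=J_{01}x_1K_1$ and $D_0^2Q=J_{01}^2K_1$, so

$$J_{01}^2=\langle D_0^4Q\rangle/\langle D_0^2Q\rangle .$$

Choose the gauge in which $J_{01}>0$. We obtain $K_1^\pm$, then $x_1$ from (2.5), and then $m_1$ from (2.6). Finally,

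$$D_1^2Q-J_{01}^2K_0=J_{12}^2K_2,$$

so the argument repeats for unit $2$, which has no visible neighbor.

### 2.4. Scope of the Separation Condition

Under Assumption 1.1, signatures with different supports are $\alpha$-separated. Thus Assumption 2.1 holds with $\gamma=\alpha$ whenever the units of each hidden layer have distinct sets of neighbors in the preceding layer. This includes machines whose couplings all have the same modulus.

On any fixed graph, clones occur only on a null set of couplings. For a quantitative version, suppose the couplings of distinct edges are independent, have densities bounded by $\kappa$, and satisfy Assumption 1.1 almost surely. It suffices to have $|J_{ia}\pm J_{ib}|\ge\gamma$ for distinct inputs $a,b$ of each $i\in U_L$, with $\gamma\le\alpha$. Since $|U_L|\le n(d+1)^L$, a union bound gives this with probability $1-\delta$ for

$$\gamma=\min\Big\{\alpha,\ \frac{\delta}{4\kappa d^2(d+1)^Ln}\Big\}.$$

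Our bounds are polynomial in $1/\gamma$. They therefore give polynomial-time learning, to any fixed depth, of randomly perturbed machines on every bounded-degree graph.

## 3. Existence of the Reconstruction Map

**Theorem 3.1 (Identification).** Let $(J,h)$ be a Boltzmann machine without clones. Let $(J',h')$ be any Boltzmann machine with the same visible units. Suppose that, for some initial laws and some $T>0$, their update records on $[0,T]$ have the same law. Then their restrictions to $U_\infty$ and $U'_\infty$ are equivalent.

*Proof.* Primes refer to the second machine. Let $\pi$ and $\pi'$ be the laws of the two states at time $T/2$. Both have full support. By (2.1), every expression has the same moment in the two machines.

Call a pair of operators $(A,A')$ *matched* if a single expression evaluates to $A$ in the first machine and to $A'$ in the second. Matched pairs have equal moments.

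Suppose $(g,g')$ is a matched pair of functions. Their powers are matched, so $g$ and $g'$ have the same law. By full support, they have the same finite range. Polynomial interpolation on that range shows:

$$(\varphi(g),\varphi(g'))\text{ is matched for every function }\varphi\text{ on the range.} \tag{3.1}$$

We prove the following by induction on $\ell$. After relabeling and a gauge change, the layers of the two machines agree through level $\ell$, and the pairs $(x_a,x_a')$ and $(m_a,m_a')$ are matched for all $a\in U_\ell$. For $\ell=0$, this follows from (2.2) and (3.1). Assume it for $\ell$.

*Step 1: couplings.* By (2.2), $(K_b,K_b')$ is matched for $b\in U_\ell$. For $a,b\in U_\ell$,

$$J_{ab}=\langle x_bD_aK_b\rangle/\langle K_b\rangle=J'_{ab}.$$

*Step 2: signatures.* It follows that $(B_i,B_i')$ is matched for $i\in V_\ell$. The finitely supported measures $\nu_i$ and $\nu'_i$ have equal moments, so they coincide. All the numbers $\langle K_a^\pm\rangle$ are positive. Hence $V_{\ell+1}$ and $V'_{\ell+1}$ have the same set of signatures up to sign.

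For $a\in V_{\ell+1}$, let $\mathcal C_a=\{b\in V'_{\ell+1}:w'_b=\pm w_a\}$. The first machine has no clones, so these nonempty sets partition $V'_{\ell+1}$. Change the gauge so that $w'_b=w_a$ for $b\in\mathcal C_a$.

*Step 3: flips.* Fix $a\in V_{\ell+1}$, and choose $i\in V_\ell$ with $J_{ia}\ne0$. In (2.3), take $p$ equal to $J_{ia}^{-2}$ at one of $\pm w_a$ and zero at all other atoms of $\nu_i$. This shows that

$$\Big(K_a^\pm,\ \sum_{b\in\mathcal C_a}K_b'^{\pm}\Big)$$

is matched for each sign. The square of $K_a^+$ is zero. If $\mathcal C_a$ contained distinct units $b,e$, the square of the second operator would have moment at least $\pi'(K_b'^+K_e'^+\mathbf 1)>0$. So $\mathcal C_a$ consists of one unit, which we relabel $a$.

*Step 4: spins.* By (2.5) and (3.1), the pairs $(s_a,s'_a)$ and $(x_a,x_a')$ are matched.

*Step 5: local fields.* Symmetry and Step 2 give $J_{ai}=J_{ia}=J'_{ia}=J'_{ai}\neq0$. By (2.6) and (3.1), $(m_a,m_a')$ is matched. This completes the induction.

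Step 1 now gives $J=J'$ on $U_\infty$. Finally, $h_a=\langle m_a-\sum_bJ_{ab}x_b\rangle=h'_a$ for $a\in U_\infty$. ∎

With $O$ a single unit, the theorem shows that one spin determines almost every Boltzmann machine on any connected graph.

## 4. Approximation of the Reconstruction Map

We now carry out the reconstruction from one trajectory. We first estimate moments, then prove a stable version of (3.1), and finally repeat the induction with error bounds. Throughout,

$$\Gamma=\frac{2e^\lambda}{\alpha\gamma}\ge2.$$

Operation counts treat arithmetic, evaluations of fixed elementary functions and look-ups in the record as having unit cost.

### 4.1. Estimation of Moments

Let $T=2R$ for an integer $R$. Define a random probability measure $\pi$ by

$$\pi(f)=\frac1R\sum_{r=1}^R(e^Qf)(X(2r-2)). \tag{4.1}$$

The algorithm does not know $\pi$, and $\pi$ need not be close to a stationary law. It matters only that all moments refer to this one measure.

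**Proposition 4.1 (Moment estimates).** Suppose Assumption 1.1 holds.

(a) For every $S\subset V$ and $\xi\in\{\pm1\}^S$, we have $\pi(x_S=\xi)\ge\Gamma^{-2|S|}$. Also $c_a\ge\Gamma^{-2}$ for every $a$.

(b) For each $k\ge1$ there is $C=C(d,k)$ with the following property. Let $\eta,\delta\in(0,1/2)$ and

$$R\ge C\eta^{-2}\log^C(2/\eta)\log(n/\delta).$$

There are estimates of $\langle W\rangle$, for all words $W$ of length at most $k$, that are simultaneously accurate to $\eta$ with probability at least $1-\delta$. Each costs $CR\log^C(2/\eta)$ operations. Words without letters $Q_i$ need only the flip record.

*Proof.* (a) Each outcome of an update has probability at least $p_0=e^{-2\lambda}/2$. This gives the bound on $c_a$. Generate the updates by thresholding independent uniform variables. For either sign, an interval of length $p_0$ then forces that sign regardless of the state.

In a time interval of length one, consider the event that every $a\in S$ rings and its last uniform variable forces $\xi_a$. This event has probability $((1-e^{-1})p_0)^{|S|}\ge\Gamma^{-2|S|}$.

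(b) *Taylor coefficients.* Write $F_{W,x}(t)=\sum_\beta F_\beta t^\beta$, and put $\rho=1/(4(d+2)k^2)$. We claim that

$$\sum_\beta|F_\beta|\,\rho^{\beta_1+\dots+\beta_q}\le2. \tag{4.2}$$

Expand the exponentials in $F_{W,x}$, and consider a product containing $j$ generator factors. Split each generator into the summands $K_b-c_b$, together with the summand $-(1-c_i)$ in the case of $Q_i$. Each summand has norm at most $2$. Moreover, $K_b-c_b$ annihilates functions that do not depend on $x_b$, and it introduces at most $d$ new variables into any other function.

The visible units named in $W$ and their inputs number at most $k(d+1)$. Work from the right. After $l$ summands have been applied, the number of summands of the next generator that give a nonzero result is at most

$$k(d+1)+ld+1\le(d+2)k(l+1).$$

The product applied to $\mathbf 1$ therefore has supremum norm at most $(2(d+2)k)^jj!$. The coefficients $1/(j_1!j_2!\cdots)$ of the products with $j$ generator factors sum to at most $k^j/j!$. So the left side of (4.2) is at most $\sum_j(2(d+2)k^2\rho)^j=2$.

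*Differentiation.* For $M\ge1$, take the nodes $z_l=\frac\rho4(1-\cos(l\pi/M))$ for $0\le l\le M$, where $\pi$ in the cosine is the usual constant. Let $\omega_l$ be the derivative at zero of the $l$th Lagrange basis polynomial. Then $\sum_l\omega_lp(z_l)=p'(0)$ whenever $\deg p\le M$.

The signs of the $\omega_l$ alternate. Applying the rule to the degree-$M$ Chebyshev polynomial of $[0,\rho/2]$ therefore gives

$$\Omega:=\sum_l|\omega_l|=4M^2/\rho.$$

Apply the rule in each of the $q$ variables. It computes the mixed derivative in (2.1) exactly on monomials whose exponents are all at most $M$. Every other monomial has mixed derivative zero. By (4.2), the error on $F_{W,x}$ is at most $2^{1-M}\Omega^k$. This is at most $\eta/2$ for some $M\le C\log(2/\eta)$.

*Concentration.* Let $\Xi_r$ be the result of applying the same rule to $Y_{W,2r-1}$. Since $k\rho/2\le1$, it depends only on the record during $[2r-1,2r]$. Also $|\Xi_r|\le\Omega^k$. Given the whole process up to time $2r-2$, its mean is within $\eta/2$ of $(e^QW\mathbf 1)(X(2r-2))$. Azuma's inequality yields

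$$\mathbb P\Big(\Big|\frac1R\sum_r\Xi_r-\langle W\rangle\Big|>\eta\Big)\le2\exp\Big(-\frac{R\eta^2}{32\,\Omega^{2k}}\Big).$$

A union bound over at most $(2n+2)^k$ words completes the proof. ∎

### 4.2. Stable Operations on Expressions

From here on, $C$ denotes computable constants that depend only on $d$ and $L$ and may increase from line to line. An expression is *tame* if it has at most $C$ symbols and its scalars have modulus at most $\Gamma^C$. The construction will use only tame expressions, whose sizes do not depend on $\eta$. We may therefore fix $k=k(d,L)$ large enough for all the words that occur.

We work on the event of Proposition 4.1(b), and assume $\eta\le\Gamma^{-C_0}$ for a sufficiently large $C_0(d,L)$. The rest of the argument is deterministic. In particular, expressions may be chosen in light of earlier estimates.

A number is *known* if the algorithm has it to accuracy $\Gamma^C\eta$. An operator $A$ is *available* if it is local on at most $C$ units and the algorithm holds a tame expression $\hat A$ with $\|\hat A-A\|\le\Gamma^C\eta$.

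Although $\|Q\|$ may grow with $|V|$, commutators with local operators do not. The summand $K_b-c_b$ is local on $b$ and its inputs. If $A$ is local on $S$, at most $(d+1)|S|$ summands fail to commute with it. Thus $[A,Q]$ is local on at most $(1+(d+1)^2)|S|$ units, and

$$\|[A,Q]\|\le4(d+1)|S|\,\|A\|. \tag{4.3}$$

Every tame expression is consequently local on at most $C$ units and has norm at most $\Gamma^C$. Applying (4.3) also to $\hat A-A$ gives the following rules.

- Availability is preserved by a bounded number of sums, products, commutators with $Q$, and multiplications by known scalars of modulus at most $\Gamma^C$.
- The moment of an available operator is known.

**Lemma 4.2 (Locating atoms).** Let $\nu$ be a positive measure on a given box $I\subset[-\Gamma^C,\Gamma^C]^p$, with at most $r$ atoms, where $p,r\le C$. Suppose each atom has mass in $[\Gamma^{-C},\Gamma^C]$, and the moments of degree at most $2r$ are known. In $(\Gamma/\eta)^C$ operations one can do the following.

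(a) Find $t_1,\dots,t_r\in I$ such that $P(t)=\prod_l|t-t_l|^2$ is at most $\Gamma^C\eta$ at every atom.

(b) If the atoms are $\Gamma^{-1}$-separated, find their number and locate each to accuracy $\Gamma^C\eta^{1/C}$.

*Proof.* (a) Minimize the estimate of $\int P\,d\nu$ over nodes in a grid of mesh at most $\eta$ in $I$. The estimation error is at most $\Gamma^C\eta$ for every choice of nodes. Placing a node next to each atom makes the true integral at most $\Gamma^C\eta$. The minimizer therefore satisfies a bound of the same form. Dividing by the mass of an atom proves (a).

(b) Run this search with $r'=0,1,\dots,r$ nodes, and stop when the estimated minimum is below $\sqrt\eta$. If $r'$ is smaller than the number of atoms, some atom is at distance at least $1/(2\Gamma)$ from every node. The integral is then at least $\Gamma^{-C}$. So the search stops exactly at the number of atoms.

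If this number is positive, each atom is within $(\Gamma^C\eta)^{1/(2r')}$ of a node by (a). Separation makes this correspondence a bijection. ∎

**Lemma 4.3 (Functions of an available function).** Let $g$ be an available function of at most $d$ spins, with values in a given interval $I\subset[-\Gamma^C,\Gamma^C]$. Let $\varphi$ be a given smooth function on $I$ whose derivatives of orders $0,\dots,2^{d+1}$ are bounded by $\Gamma^C$. Then $\varphi(g)$ is available.

*Proof.* The law of $g$ under $\pi$ has at most $r=2^d$ atoms. Each has mass at least $\Gamma^{-2d}$ by Proposition 4.1(a), and the moments $\langle g^j\rangle$ for $j\le2r$ are known. Obtain $P$ from Lemma 4.2(a).

Let $q$ be the Hermite interpolant of $\varphi$ at the $2r$ roots of $P$, counted with multiplicity. A divided difference of order $j$ is bounded by $\sup_I|\varphi^{(j)}|/j!$. Newton's formula therefore shows that $q$ has coefficients at most $\Gamma^C$, and that

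$$|\varphi-q|\le\frac{\sup_I|\varphi^{(2r)}|}{(2r)!}\,P\quad\text{on }I.$$

Thus $q(g)$ is available and $\|q(g)-\varphi(g)\|\le\Gamma^C\eta$. ∎

The lemma needs no separation between the values of $g$. We apply it to $\operatorname{artanh}$ on $[-\tanh\lambda,\tanh\lambda]$, to the reciprocal on $[1/(4\cosh^2\lambda),1/4]$, and to $\operatorname{arsinh}$ on $[-\sinh2\lambda,\sinh2\lambda]$. Each satisfies the derivative bounds.

### 4.3. Learning the Hidden Layers

**Theorem 4.4 (Learning deep Boltzmann machines).** For all $d,L\ge1$, there are a constant $C=C(d,L)$ and an algorithm with the following property. Consider a Boltzmann machine satisfying Assumptions 1.1 and 2.1, started from any state. Let $\varepsilon,\delta\in(0,1/2)$. Given $\alpha,\gamma,\lambda,\varepsilon,\delta$ and one update record of length

$$T\ge\Gamma^C\,\varepsilon^{-2}\log^C(2/\varepsilon)\,\log(n/\delta), \tag{4.4}$$

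the algorithm returns an $\varepsilon$-reconstruction to depth $L$ with probability at least $1-\delta$. It uses at most $n^2(\Gamma/\varepsilon)^C\log(n/\delta)$ operations.

*Proof.* We maintain the following for $\ell=0,\dots,L$. The algorithm has exactly one label for each unit of $V_0,\dots,V_\ell$. In a suitable gauge, $x_a$ and $m_a$ are available for all $a\in U_\ell$. For $\ell=0$, this follows from (2.2) and Lemma 4.3.

*Step 1: couplings.* By (2.2), $K_b$ is available for $b\in U_\ell$. Since $\langle K_b\rangle\ge\Gamma^{-2}$, the ratio

$$J_{ab}=\langle x_bD_aK_b\rangle/\langle K_b\rangle$$

is known for all $a,b\in U_\ell$. Set estimates of modulus below $\alpha/2$ to zero. This recovers the support of $J$ on $U_\ell$ exactly. If $\ell=L$, go to the output step.

*Step 2: signatures.* For $i\in V_\ell$, the operator $B_i$ is available. Indeed, $D_iQ=\frac12[m_i,Q]$ is available, and at most $d$ terms are subtracted from $D_i^2Q$. By (2.3), the moments of $\nu_i$ of bounded degree are known.

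The measure $\nu_i$ has at most $2d$ atoms, with coordinates in $[-\lambda,\lambda]$. Their masses lie in $[\alpha^2\Gamma^{-4},\lambda^2]$. They are separated by at least $\min(\gamma,2\alpha)\ge\Gamma^{-1}$.

For $j\in V_\ell$, the integral $\int t_j^2\,d\nu_i$ is either zero or at least $\alpha^4\Gamma^{-4}$. Thresholding finds the set $S_i$ of coordinates in which some atom is nonzero. We have $|S_i|\le d^2$. Lemma 4.2(b), applied in $\mathbb R^{S_i}$, lists the atoms with error at most $\Gamma^C\eta^{1/C}<1/(4\Gamma)$.

Pool these lists over $i$. Group two entries together if they agree up to sign within $1/(2\Gamma)$. By Assumption 2.1, the groups correspond exactly to the units $a\in V_{\ell+1}$. Select one entry from each group, and let $i=i(a)$ index the list it came from. Fix the gauge of $a$ so that this entry approximates $w_a$.

*Step 3: flips.* Fix $a$ and $i=i(a)$. Write $\hat v$ for the estimate of an atom $v$ of $\nu_i$. For $v=\pm w_a$, define a polynomial on $\mathbb R^{S_i}$ by

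$$p_v(t)=\prod_{v'\ne v}\frac{|t-\hat v'|^2}{|\hat v-\hat v'|^2},$$

where the product runs over the other atoms. Its coefficients are at most $\Gamma^C$. On the atoms, it is within $\Gamma^C\eta^{1/C}$ of the indicator of $v$.

The polynomial $z\mapsto3z^2-2z^3$ turns an error $e\le1$ about either $0$ or $1$ into an error of at most $5e^2$. Composing $p_v$ with it at most $C$ times reduces the error to $\Gamma^C\eta$. By (2.3), the operators $E^\pm=J_{ia}^2K_a^\pm$ are available.

Since $\langle E^+\rangle\ge\Gamma^{-C}$, the ratio $J_{ia}=\langle D_iE^+\rangle/\langle E^+\rangle$ is known. Since $|J_{ia}|\ge\alpha$, the operators $K_a^\pm$ are available.

*Step 4: spins.* By (2.5), $s_a$ is available. Lemma 4.3 gives $s_a^{-1}$, and (2.5) then gives $x_a$.

*Step 5: local fields.* By symmetry, $J_{ai}=J_{ia}$ is known, and $|\sinh2J_{ai}|\ge2\alpha$. The operators $u_a$, $x_i$, $K_i$ and $s_i^{-1}$ are available. So is the argument of $\operatorname{arsinh}$ in (2.6), which is a function of at most $d$ spins. Lemma 4.3 makes $m_a$ available. This completes the induction.

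*Output.* Return the couplings from Step 1 at level $L$. For each $a\in U_L$, return the estimate of

$$\Big\langle m_a-\sum_{b\in U_L}J_{ab}x_b\Big\rangle .$$

This moment equals $h_a$ if all inputs of $a$ lie in $U_L$.

Each layer nests a bounded number of operations, and there are $L$ layers. All constants therefore depend only on $d$ and $L$, and the final errors are at most $\Gamma^C\eta$. Take $\eta=\varepsilon\Gamma^{-C_0}$ with $C_0$ large, and use only the initial part of the record required by Proposition 4.1. This gives (4.4).

Finally, $|U_L|\le Cn$. The algorithm estimates at most $Cn^2$ words, makes at most $Cn^2$ comparisons of sparse vectors, and performs at most $Cn$ grid searches. This gives the operation count. ∎

## 5. Extensions to Flip Records and Asymmetric Networks

Idle rings were used only to obtain the visible local fields. Symmetry was used only in Step 5. In both places the task was to find the sign of $m_a$, since $K_a^2$ already gives $|m_a|$. The next condition supplies the sign in another way.

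**Assumption 5.1 (Sign separation).** For every $a\in U_L$ and all states $x,y$, we have $|m_a(x)+m_a(y)|\ge\gamma$.

For fixed couplings, this excludes at most $3^d$ intervals of length $\gamma$ for each $h_a$. The remarks on generic and perturbed networks in Section 2.4 therefore carry over when the fields are also perturbed.

In the next two theorems, $J$ need not be symmetric. They cover stochastic recurrent networks, as well as layered networks with directed connections. The proofs are in Appendix A.

**Theorem 5.2 (Identification from flips).** Let $(J,h)$ be a network without clones such that $m_a(x)+m_a(y)\ne0$ for all $a\in U_\infty$ and all $x,y$. Let $(J',h')$ be any network with the same visible units. Suppose that, for some initial laws and some $T>0$, their flip records on $[0,T]$ have the same law. Then their restrictions to $U_\infty$ and $U'_\infty$ are equivalent.

Thus, for almost all parameters on any directed graph, the visible flips determine exactly the part of the network that can influence them.

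**Theorem 5.3 (Learning from flips).** For any network satisfying Assumptions 1.1, 2.1 and 5.1, the conclusion of Theorem 4.4 holds with the flip record in place of the update record.

## 6. Lower Bounds on the Observation Time

**Proposition 6.1.** Suppose an algorithm returns an $\varepsilon$-reconstruction to depth $L\ge1$ from an update record of length $T$, where $\varepsilon<1/4$. Suppose it succeeds with probability at least $2/3$ on all Boltzmann machines with $n$ visible units that satisfy Assumptions 1.1 and 2.1 with $d=2$, $\alpha=\gamma=1/4$ and $\lambda=1$. Then

$$T\ge\frac{\frac23\log n-\log2}{9\varepsilon^2}\qquad\text{and}\qquad T\ge\frac{2^{L+1}}3 .$$

*Proof.* Start every machine from the all-plus state.

For the first bound, take $n$ isolated visible units. Give one uniformly chosen unit the field $3\varepsilon$, and give the others field zero. An $\varepsilon$-reconstruction identifies the chosen unit. That unit rings $T$ times on average. So the relative entropy of each such record from the record with all fields zero is at most $T\tanh^2(3\varepsilon)\le9\varepsilon^2T$. Fano's inequality [11] gives $\frac23\log n\le9\varepsilon^2T+\log2$.

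For the second bound, take a path $0-1-\dots-L$ with couplings $1/4$. Unit $0$ is its only visible unit, and the other visible units are isolated. All fields are zero except $h_L$, which is $0$ in one machine and $1/2$ in the other. An $\varepsilon$-reconstruction distinguishes the two machines, so their records have total variation distance at least $1/3$.

Couple the machines through common clocks and uniform variables. Let $p_j(t)$ be the probability that they disagree at unit $j$, and put $p_{-1}=0$. Since $\tanh$ is $1$-Lipschitz,

$$p_j'\le-p_j+\tfrac14(p_{j-1}+p_{j+1}),\qquad p_j(0)=0,\qquad 0\le j<L.$$

We claim that $p_j\le2^{j-L}$ at all times. This is trivial for $j=L$. If some $p_j$ with $j<L$ were the first to reach its bound, its derivative at that time would be at most $2^{j-L}(-1+5/8)<0$, which is impossible.

The records differ only if a ring of unit $0$ has different outcomes in the two machines. The expected number of such rings is at most $\frac14\int_0^Tp_1\,dt\le T2^{-L-1}$. Hence $T2^{-L-1}\ge1/3$. ∎

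## 7. Conclusions and Future Directions

The dynamics of the visible units determine every Boltzmann machine without clones, as far as it is connected to them. At fixed degree and depth, and with fixed nondegeneracy constants, one trajectory of nearly optimal length suffices to learn it in nearly quadratic time. Several questions remain.

1. Our upper bound grows much faster with depth than the lower bound $2^{\Omega(L)}$. A singly exponential upper bound would give polynomial-time learning at logarithmic depth.
2. Step 3 of Theorem 3.1 detects clones but does not resolve them. We do not know whether every connected Boltzmann machine is determined by the update record of one spin.
3. Our estimators use closely spaced observations of asynchronous dynamics. They do not cover block Gibbs sampling, in which a whole layer is updated at once.

## Appendix A. Proofs of the Extension Theorems

In this appendix, expressions are built without the symbols $c_i$. They expand into words in $Q$ and the $x_i$, so their moments involve only the flip record.

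Steps 1–4 in the proofs of Theorems 3.1 and 4.4 use neither symmetry nor the symbols $c_i$. It remains to replace the base case and Step 5. For both, it suffices to obtain $m_a$ from $x_a$.

From $x_a$ we obtain $K_a$ by (2.2), and then $s_a=K_a^2$. Put $g=|m_a|$, which is a function of $s_a$. We have

$$(x_a-2x_aK_a)\mathbf 1=\tanh m_a,\qquad 1-4s_a=\tanh^2m_a.$$

Hence, for every polynomial $q$,

$$\pi\big((q(g)-\tanh m_a)^2\big)=\big\langle q(g)^2-2q(g)(x_a-2x_aK_a)+1-4s_a\big\rangle. \tag{A.1}$$

*Proof of Theorem 5.2.* Suppose $(x_a,x_a')$ is matched. Then $(K_a,K'_a)$ and $(s_a,s'_a)$ are matched, and so is $(g,g')$ by (3.1).

By hypothesis, $g$ determines $m_a$. Thus $q(g)=\tanh m_a$ for some polynomial $q$. For this $q$, the right side of (A.1) vanishes in the first network, and therefore in the second. Full support gives $q(g')=\tanh m_a'$. By (3.1), $(m_a,m'_a)$ is matched. ∎

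*Proof of Theorem 5.3.* Suppose $x_a$ is available. Then so are $K_a$, $s_a$ and $u_a$. Assumption 5.1 with $x=y$ gives $g\ge\gamma/2$. Lemma 4.3, applied to $\frac12\operatorname{arcosh}$ on $[\cosh\gamma,\cosh2\lambda]$, makes $g$ available.

The values of $g$ on $\{m_a>0\}$ are at distance at least $\gamma$ from its values on $\{m_a<0\}$. Mollifying a step function therefore gives a smooth $\chi$ with $\chi(g)=\operatorname{sign}m_a$, whose $j$th derivative is $O_j(\gamma^{-j})$.

Interpolate $\chi\cdot\tanh$ at the at most $2^d$ values of $g$. The bound on divided differences gives a polynomial $q_*$ of degree less than $2^d$, with coefficients at most $\Gamma^C$, such that $q_*(g)=\tanh m_a$.

The algorithm minimizes its estimate of (A.1) over a grid of mesh $\eta$ in this box of coefficients. Comparison with the grid point nearest $q_*$ shows that the minimizer $q$ has true loss at most $\Gamma^C\eta$. The function $q(g)-\tanh m_a$ depends on at most $d$ spins, so Proposition 4.1(a) gives

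$$\|q(g)-\tanh m_a\|\le(\Gamma^C\eta)^{1/2}\le\gamma/8.$$

Now $|\tanh m_a|\ge\tanh(\gamma/2)\ge\gamma/4$. The available function $q(g)$ therefore has the sign of $m_a$, and its modulus lies in $[\gamma/8,2]$.

Fix a smooth function $\varphi_0$ equal to the sign function outside $(-1,1)$. Apply Lemma 4.3 to $q(g)$ with $\varphi(t)=\varphi_0(8t/\gamma)$. This makes $\operatorname{sign}m_a$ available, and hence also $m_a=g\operatorname{sign}m_a$. The additional cost is $(\Gamma/\eta)^C$ operations and at most $C$ word estimates per unit. ∎
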